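# Normal Is Not the Only Hard Case: Structure-agnostic Estimation with Dependent Noise of Unknown Shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can a treatment effect be recovered from black-box nuisance estimates? In the partially linear model, Jin, Mackey and Syrgkanis (2025) improved on double machine learning (DML) to arbitrarily high order, provided that the treatment noise is non-Gaussian and independent of the covariates. We remove the independence assumption. A regression on empirical characteristic functions is robust to high order to errors in both the conditional mean and the conditional scale of the treatment, and it needs no knowledge of the shape of the noise. Lower bounds that hold even for a known shape show that it is minimax optimal, under mild conditions on the error levels, for every shape with enough moments. The two bounds also give the exact cost of any further dependence on the covariates. The rate is determined by the Stein identities of the shape: gamma noise is as hard as Gaussian noise when the nuisance errors are comparable, Laplace noise gives a cubic rate, and every higher exponent occurs. Finally, we find the exact minimax rate for Gaussian noise and sup-norm nuisance errors, where DML can be suboptimal.

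## 1 Introduction

Machine learning methods often predict well for reasons that an analyst cannot verify. The structure-agnostic framework of Balakrishnan et al. (2023) accepts this. It supplies nuisance estimates of a given accuracy and asks how well a target parameter can then be estimated. For several causal parameters the answer is DML (Chernozhukov et al., 2018), whose error $n^{-1/2}+\epsilon^2$ under nuisance errors $\epsilon$ cannot be improved (Balakrishnan et al., 2023; Jin and Syrgkanis, 2024).

More is possible in the partially linear model of Robinson (1988),

$$
Y=\theta_0T+f_0(X)+\xi,\quad \mathbb E[\xi\mid X,T]=0,\qquad T=g_0(X)+\eta,\quad \mathbb E[\eta\mid X]=0. \tag{1}
$$

Suppose that $g_0$ and $q_0(X)=\mathbb E[Y\mid X]$ are estimated with errors $\epsilon_1$ and $\epsilon_2$. Building on Mackey et al. (2018), Jin et al. (2025) proved two main results. If $\eta$ is independent of $X$ and its cumulant $\kappa_{r+1}$ is nonzero, their ACE estimator has error $O(n^{-1/2}+(\epsilon_1+\epsilon_2)\epsilon_1^r)$. If $\eta$ is Gaussian, no estimator beats $n^{-1/2}+\epsilon_1\epsilon_2(\log(1/\epsilon_1)/\log n)^3$.

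Those authors name independence as their main limitation, and their experiments show fifth-order ACE deteriorating under heteroscedasticity. Their appendix on heteroscedastic noise assumes that the law of the standardized noise is known. Even then, the bound contains the product of $\epsilon_1+\epsilon_2$ and the error of the variance estimate, so it is only of second order.

To our knowledge, no other work fills this gap. Higher-order orthogonal moments are available for known likelihoods (Waterman and Lindsay, 1996; Bonhomme et al., 2024, 2026b), for finite-dimensional nuisance parameters (Bonhomme et al., 2026a; Chetverikov et al., 2026), and for factorial treatment designs (Lipkovitz, 2026). Gu et al. (2026), Gu (2026) and Hu and Simchi-Levi (2026) improve on DML in (1) by using the hypothesis classes of the learners, which are unavailable here.

We write $\eta=\sigma_0(X)U$ and take a black-box estimate of $\sigma_0$ with error $\epsilon_3$. The conditional law of $U$ lies within Wasserstein distance $\epsilon_4$ of an unknown law $\nu$, called the *shape*. Independence is the case of constant $\sigma_0$ and $\epsilon_3=\epsilon_4=0$, while a large $\epsilon_4$ permits arbitrary dependence. Our contributions are as follows.

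- In Section 3.1 we define a modulus $\rho_\nu(\epsilon_1,\epsilon_3)$ from the Stein identities of $\nu$ and compute it for the common noise laws. Even when $\nu$ is known, the minimax error is at least of order
$$
n^{-1/2}+\epsilon_2\Gamma_\nu,\qquad \Gamma_\nu:=\rho_\nu(\epsilon_1,\epsilon_3)+\min\{\epsilon_1,\epsilon_4\}. \tag{2}
$$
- Our main result, in Section 4, is an estimator that knows neither $\nu$ nor $\epsilon_4$ and has error of order
$$
n^{-1/2}+(\epsilon_1+\epsilon_2)\big(\Gamma_\nu+\max\{\epsilon_1,\epsilon_3\}^r\big)
$$
for any chosen order $r$. This contains the ACE rate. It matches (2) when $\epsilon_1\lesssim\epsilon_2$ and the order-$r$ term is negligible. For discrete, uniform, logistic and Gaussian mixture shapes, $\rho_\nu=0$.
- In Section 3.2 we determine the exact Gaussian barrier under sup-norm errors. The cubed logarithm can be improved, but a logarithmic factor is really present.

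**Notation.** We write $\|\cdot\|_s$ for the $L^s(P)$ norm, $\mathbb E_n$ for the sample mean and $d_{\rm W}$ for the 1-Wasserstein distance. For $\alpha=(a,b)\in\mathbb N_0^2$, put $|\alpha|=a+b$ and $\epsilon^\alpha=\epsilon_1^a\epsilon_3^b$, with $0^0=1$. Also put $\bar\epsilon=\max\{\epsilon_1,\epsilon_3\}$ and $\epsilon_f=\epsilon_1+\epsilon_2$.

## 2 Dependent noise and minimax error

Fix an integer $r\ge2$, a real $s\in[r+1,\infty)$ and a constant $B\ge4$. The covariates lie in $[0,1]^K$, which matters only for the lower bounds. The estimates $\hat h=(\hat g,\hat q,\hat\sigma)$ are fixed functions, fitted for instance on separate data, with $|\hat g|,|\hat q|\le B/2$ and $2/B\le\hat\sigma\le B/2$.

**Definition 2.1 (Shapes and uncertainty sets).** A *shape* is a law $\nu$ on $\mathbb R$ with mean zero, variance at least one and $L^{2s}$ norm at most $B/4$. For $\epsilon_1,\epsilon_2,\epsilon_3\in[0,1]$ and $\epsilon_4\ge0$, let $\mathcal P_{s,\epsilon}(\hat h;\nu)$ contain the laws satisfying (1) for which one can write $\eta=\sigma_0(X)U$ with

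$$
\begin{gathered}
|\theta_0|,\ \|g_0\|_{2s},\ \|U\|_{2s},\ \|\xi\|_4\le B,\qquad 1/B\le\sigma_0\le B,\qquad \|U\|_2\ge1/2,\\
\|\hat g-g_0\|_s\le\epsilon_1,\quad \|\hat q-q_0\|_s\le\epsilon_2,\quad \|\hat\sigma-\sigma_0\|_s\le\epsilon_3,\quad \|d_{\rm W}(\mathcal L(U\mid X),\nu)\|_s\le\epsilon_4 .
\end{gathered}
$$

A shape need not have a density. The last constraint is vacuous when $\epsilon_4\ge2B$.

**Definition 2.2 (Minimax error).** For $\gamma\in(0,1)$, let $\mathfrak R_{n,1-\gamma}(\hat\theta;\mathcal P)$ be the supremum over $P\in\mathcal P$ of the $(1-\gamma)$-quantile of $|\hat\theta-\theta_0|$ under $n$ i.i.d. observations. Let $\mathfrak M_{n,1-\gamma}(\mathcal P)$ be its infimum over estimators.

## 3 Structure-agnostic lower bounds

### 3.1 The Stein barriers

The moment condition behind DML and ACE multiplies the outcome residual by an instrument $J(U)$. Such an instrument identifies $\theta_0$ if $\mathbb E[UJ(U)]\neq0$. Its sensitivity of order $a$ to location and order $b$ to scale is $\mathbb E[U^bJ^{(a+b)}(U)]$. A barrier arises when removing these sensitivities destroys identification.

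**Definition 3.1 (Stein sets).** A finite set $\Lambda\subset\mathbb N_0^2$ is a *Stein set* of $\nu$ if there are real numbers $c_{ab}$ such that

$$
\int uJ(u)\,d\nu=\sum_{(a,b)\in\Lambda}c_{ab}\int u^bJ^{(a+b)}(u)\,d\nu\qquad\text{for all }J\in C_c^\infty(\mathbb R). \tag{3}
$$

The *Stein modulus* and the *Stein order* are

$$
\rho_\nu(\epsilon_1,\epsilon_3)=\sup_{\Lambda}\min_{\alpha\in\Lambda}\epsilon^\alpha,\qquad k(\nu)=\inf_\Lambda\max_{\alpha\in\Lambda}|\alpha|,
$$

where $\Lambda$ ranges over Stein sets. If there are none, $\rho_\nu=0$ and $k(\nu)=\infty$.

In particular, $\rho_\nu(\varepsilon,\varepsilon)=\varepsilon^{k(\nu)}$ for $\varepsilon<1$. Our first theorem is proved in Appendix B.

**Theorem 3.1 (Every Stein identity is a barrier).** For every shape $\nu$ and $\gamma\in(0,1)$, there is $c=c(\nu,s,B,\gamma)>0$ such that, for all $n$, $\epsilon$ and $\hat h$,

$$
\mathfrak M_{n,1-\gamma}\big(\mathcal P_{s,\epsilon}(\hat h;\nu)\big)\ge c\,\big(n^{-1/2}+\epsilon_2\Gamma_\nu\big).
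$$

The next result, proved in Appendix C, makes the modulus explicit.

**Proposition 3.1 (Which shapes are hard).**

1. If $\nu$ is Gaussian, then $\rho_\nu=\epsilon_1$.
2. Let $\nu$ be the law of $\sum_{j=1}^k\beta_j(G_j-p_j)$, with independent $G_j\sim\mathrm{Gamma}(p_j,1)$ and distinct nonzero $\beta_j$. Then $k(\nu)=k$ and
$$
\rho_\nu=\begin{cases}\epsilon_1^{k-1}\min\{\epsilon_1,\epsilon_3\}&\text{if }\sum_jp_j\beta_j\ne0,\\ \epsilon_1^{k-1}\epsilon_3&\text{otherwise.}\end{cases}
$$
3. The shapes with $k(\nu)\le1$ are exactly the Gaussian laws and the centered, possibly reflected, gamma laws.
4. We have $\rho_\nu=0$ in each of the following cases:
   - $\nu$ is singular with respect to Lebesgue measure, for example discrete;
   - $\nu$ is logistic, or is a finite mixture of at least two distinct Gaussians;
   - on some open interval, $\nu$ has a positive density $p$ for which $p'/p$ is a rational function vanishing at infinity. This covers the uniform, beta, Student and Pareto laws.

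The Gaussian and gamma identities themselves are known (Stein, 1972; Gaunt, 2014; Arras et al., 2020). Parts 1 and 2 add that no other identity gives a larger modulus. For Laplace noise, part 2 makes the barrier the triple product $\epsilon_1\epsilon_2\epsilon_3$. For gamma noise and comparable errors, no estimator improves on the DML rate, although every cumulant beyond the first is nonzero.

### 3.2 The exact Gaussian treatment barrier

For Gaussian noise, Theorem 3.1 gives $n^{-1/2}+\epsilon_1\epsilon_2$ with no logarithmic loss, but its hard instances may have large values of $q_0-\hat q$. Theorem 3.2 of Jin et al. (2025) also covers sup-norm errors. We read their class as bounding $q_0$, since a bounded $Y$ would force $\theta_0=0$.

Let $\mathcal G_\epsilon(\hat h)$ contain the laws satisfying (1) with $\eta\mid X\sim N(0,1)$, $|\theta_0|,\|\xi\|_4\le B$, $\|\hat g-g_0\|_\infty\le\epsilon_1$ and $\|\hat q-q_0\|_\infty\le\epsilon_2$.

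**Theorem 3.2 (Exact Gaussian barrier).** Let $\epsilon_1,\epsilon_2\in(0,1]$, and let $k_n$ be the least integer $k\ge1$ with $(k/\epsilon_1^2)^k\ge n\epsilon_2^2$. Up to constants depending only on $B$ and $\gamma$,

$$
\mathfrak M_{n,1-\gamma}\big(\mathcal G_\epsilon(\hat h)\big)\asymp n^{-1/2}+\epsilon_1\epsilon_2/k_n .
$$

Since $k_n\le1+\log n/(2\log(1/\epsilon_1))$, the cube in the earlier lower bound is replaced by at most a first power. The worst-case bias of DML is at least of order $\epsilon_1\epsilon_2$, so DML is suboptimal whenever $k_n\to\infty$. For fixed $\epsilon_1$ and $\epsilon_2$, DML is inconsistent, whereas the minimax rate is $\log\log n/\log n$. The proof, in Appendix D, pairs moment matching with Hermite estimators in the manner of Cai and Low (2011).

## 4 Agnostic Fourier regression (AFR)

### 4.1 Structure-agnostic removal of the bias

If $\nu$ were known and smooth, one could project an instrument off the higher-order scores for location and scale, as in Waterman and Lindsay (1996) and Bonhomme et al. (2024). But $\nu$ is seen only through residuals that are distorted by the nuisance errors. Jin et al. (2025) handle location errors through the additivity of cumulants, which fails for scale errors. We show that the distorted residuals can be used as they are.

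Put $W=(T-\hat g(X))/\hat\sigma(X)$, $V=(Y-\hat q(X))/\hat\sigma(X)$ and $I_r=\{\alpha:|\alpha|<r\}$. For $\alpha=(a,b)\in I_r$, define

$$
\chi(t)=\mathbb E[Ve^{itW}],\qquad m(t)=\mathbb E[We^{itW}],\qquad \psi_\alpha(t)=(it)^{|\alpha|}\mathbb E[W^be^{itW}].
$$

A hat means that $\mathbb E$ is replaced by $\mathbb E_n$. A superscript $\nu$ means that $W$ is replaced by a draw from $\nu$. All these functions lie in $L^2(N(0,1);\mathbb C)$, which we regard as a real Hilbert space with norm $\|\cdot\|$. The use of cumulants and characteristic functions to identify a slope goes back to Geary (1942) and Reiersøl (1950).

For $\Lambda\subseteq I_r$, put

$$
E_\Lambda=\operatorname{span}_{\mathbb R}\{\psi^\nu_\alpha:\alpha\in\Lambda\},\qquad \delta_\Lambda(\nu)=\operatorname{dist}(m^\nu,E_\Lambda),\qquad \epsilon_\Lambda=\max_{\alpha\in\mathbb N_0^2\setminus\Lambda}\epsilon^\alpha\ \ge\ \bar\epsilon^{\,r}.
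$$

By Appendix A, $\delta_\Lambda(\nu)=0$ exactly when $\Lambda$ is a Stein set. The results of this section are proved in Appendix E.

**Lemma 4.1 (Key lemma; the observed residuals span the bias).** There is $C=C(r,B)$ such that, for every shape $\nu$ and every $P\in\mathcal P_{s,\epsilon}(\hat h;\nu)$:

1. some real numbers $|\beta^*_\alpha|\le C\epsilon_f\epsilon^\alpha$ satisfy $\big\|\chi-\theta_0m-\sum_{\alpha\in I_r}\beta^*_\alpha\psi_\alpha\big\|\le C\epsilon_f(\bar\epsilon^{\,r}+\epsilon_4)$;
2. $\operatorname{dist}(\epsilon^\alpha\psi_\alpha,E_\Lambda)\le C(\epsilon_\Lambda+\epsilon_4)$ for all $\alpha\in I_r$ and $\Lambda\subseteq I_r$;
3. $\|m-m^\nu\|+\max_{\alpha\in I_r}\|\psi_\alpha-\psi_\alpha^\nu\|\le C(\bar\epsilon+\sqrt{\epsilon_4})$.

Part 1 involves only functions that can be estimated without bias. It suggests regressing $\hat\chi$ on $\hat m$ with the $\hat\psi_\alpha$ as controls. Below, $C_0=C_0(r,B)$ is a sufficiently large constant.

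> **Algorithm 1: Agnostic Fourier regression**
>
> *Input:* the data, $\hat h$, $r$, $B$ and the error levels $\epsilon_1,\epsilon_2,\epsilon_3$.
>
> 1. Let $(\theta_F,\hat\beta)$ minimize $\|\hat\chi-\theta\hat m-\sum_{\alpha\in I_r}\beta_\alpha\hat\psi_\alpha\|$ over $|\theta|\le B$ and $|\beta_\alpha|\le C_0\epsilon_f\epsilon^\alpha$.
> 2. Let the DML estimate $\theta_D$ minimize $|\mathbb E_n[(V-\theta W)W]|$ over $|\theta|\le B$.
> 3. Return the point $\hat\theta$ of $[\theta_D-C_0\epsilon_f\epsilon_1,\ \theta_D+C_0\epsilon_f\epsilon_1]$ closest to $\theta_F$.

Step 1 is a convex quadratic program in $1+r(r+1)/2$ variables.

### 4.2 Optimal rates with dependent treatment noise

**Theorem 4.1 (AFR estimation error).** There is $C=C(r,B)$ such that, for every shape $\nu$ and all $n$, $\gamma$, $\epsilon$ and $\hat h$,

$$
\mathfrak R_{n,1-\gamma}\big(\hat\theta;\mathcal P_{s,\epsilon}(\hat h;\nu)\big)\le C\min_{\Lambda\subseteq I_r}\delta_\Lambda(\nu)^{-r}\Big[(\gamma n)^{-1/2}+\epsilon_f\big(\epsilon_\Lambda+\min\{\epsilon_1,\epsilon_4\}\big)\Big]. \tag{4}
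$$

Consequently, for a constant $C_\nu=C(\nu,r,B)$,

$$
\mathfrak R_{n,1-\gamma}\big(\hat\theta;\mathcal P_{s,\epsilon}(\hat h;\nu)\big)\le C_\nu\big[(\gamma n)^{-1/2}+\epsilon_f(\Gamma_\nu+\bar\epsilon^{\,r})\big]. \tag{5}
$$

Combining (5) with Theorem 3.1 shows that ignorance of the shape does not affect the rate.

**Corollary 4.1 (Minimax rate).** If $\epsilon_1\lesssim\epsilon_2$ and $\bar\epsilon^{\,r}\lesssim\Gamma_\nu+n^{-1/2}$, then

$$
\mathfrak M_{n,1-\gamma}\big(\mathcal P_{s,\epsilon}(\hat h;\nu)\big)\asymp n^{-1/2}+\epsilon_2\big[\rho_\nu(\epsilon_1,\epsilon_3)+\min\{\epsilon_1,\epsilon_4\}\big],
$$

and AFR attains this rate.

For example, let $\epsilon_4=0$. If the other three errors equal $\varepsilon$ and $k(\nu)\le r$, the minimax rate is $n^{-1/2}+\varepsilon^{k(\nu)+1}$ for all $n$ and $\varepsilon$. If $k(\nu)=\infty$, AFR is $\sqrt n$-consistent as soon as $\epsilon_1,\epsilon_3\le n^{-1/(2r)}$, even when $\hat q$ is inconsistent.

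**Remark 4.1 (The condition $\epsilon_1\lesssim\epsilon_2$).** Suppose that $\epsilon_2$ bounds $\|\hat q-\theta_0\hat g-f_0\|_s$ in place of $\|\hat q-q_0\|_s$. Then this condition can be dropped. Appendix E uses $\epsilon_f$ only to bound that norm, so one may set $\epsilon_f=\epsilon_2$. The constructions of Appendix B satisfy the new constraint after $\tau$ is reduced by a constant factor.

ACE does not take the error levels as input. They can be avoided here too when the regressors are linearly independent. Let $\lambda_\Lambda(\nu)$ be the minimum of $\|c_0m^\nu+\sum_{\alpha\in\Lambda}c_\alpha\psi_\alpha^\nu\|$ over real unit vectors $c$.

**Theorem 4.2 (AFR without error levels).** Fix $\Lambda\subseteq I_r$. Let $\hat\theta_\Lambda$ be the coefficient of $\hat m$ in the unconstrained least squares regression of $\hat\chi$ on $\hat m$ and $(\hat\psi_\alpha)_{\alpha\in\Lambda}$. There is $C=C(r,B)$ such that, if $\lambda_\Lambda(\nu)\ge C(\bar\epsilon+\sqrt{\epsilon_4}+(\gamma n)^{-1/2})$, then

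$$
\mathfrak R_{n,1-\gamma}\big(\hat\theta_\Lambda;\mathcal P_{s,\epsilon}(\hat h;\nu)\big)\le C\lambda_\Lambda(\nu)^{-1}\big[(\gamma n)^{-1/2}+\epsilon_f(\epsilon_\Lambda+\epsilon_4)\big].
$$

For $\Lambda=\{(a,0):a<r\}$ and any $\delta>0$, $\lambda_\Lambda$ is bounded away from zero over the shapes with $|\kappa_{r+1}|\ge\delta$.

**Remark 4.2 (Recovering the ACE rate).** For independent noise, take $\hat\sigma=\sigma_0$ equal to a constant lower bound on the standard deviation of $\eta$. Then $\epsilon_3=\epsilon_4=0$, and the last choice of $\Lambda$ has $\epsilon_\Lambda=\epsilon_1^r$. For each fixed $r$ and bounded estimates, this gives the uniform rate in Theorem 5.3 of Jin et al. (2025). We read that theorem with $s=r+1$, because its proof bounds products of $r+1$ nuisance errors. Unlike them, we do not track how the constants grow with $r$.

## 5 Conclusion and future directions

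Higher-order robustness requires neither independent treatment noise nor a known noise law. Dependence through the scale costs the Stein modulus of the shape, and unstructured dependence enters at first order until the DML rate is reached. Our bounds need not match when $\epsilon_2\ll\epsilon_1$ in the $(g_0,q_0)$ parametrization, or when $\bar\epsilon^{\,r}$ dominates. We leave open these regimes, efficient choices of the Fourier weight, and vector-valued treatments.

## A Preliminaries

Throughout the appendices, $\Delta=(\gamma n)^{-1/2}$.

### A.1 Equivalent forms of a Stein identity

Put $P_j(u)=\sum_{a+b=j}c_{ab}u^b$, so that $\deg P_j\le j$. Identity (3) says that, as distributions,

$$
u\nu=\sum_j(-1)^j(P_j\nu)^{(j)}. \tag{6}
$$

If $\int|u|^bd\nu<\infty$ for all $(a,b)\in\Lambda$, taking Fourier transforms shows that (6) is equivalent to

$$
\Phi'(z)=\sum_{(a,b)\in\Lambda}c_{ab}z^{a+b}\Phi^{(b)}(z)\quad(z\in i\mathbb R),\qquad \Phi(z)=\int e^{zu}d\nu. \tag{7}
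$$

For $\Lambda\subseteq I_r$ this reads $m^\nu=\sum c_\alpha\psi_\alpha^\nu$. Since $E_\Lambda$ is finite-dimensional, $\Lambda$ is a Stein set if and only if $\delta_\Lambda(\nu)=0$. The empty set is never a Stein set.

**Lemma A.1 (Finitely many Stein sets suffice).** The supremum defining $\rho_\nu$ can be restricted to a finite family of Stein sets that depends only on $\nu$.

*Proof.* The downward closure of a Stein set is a Stein set with the same value of $\min\epsilon^\alpha$. So it suffices to use the inclusion-minimal downward closed Stein sets. Encode each by its nonincreasing sequence of row lengths. Higman's lemma (Higman, 1952) states that any infinite family of finite sequences of natural numbers has two members, one of which is dominated termwise by a subsequence of the other. For nonincreasing sequences, this implies inclusion of the sets. Hence there are only finitely many minimal sets. ∎

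### A.2 Linear estimating equations

Let $R(\theta)=u-\theta v$ with $v>0$, and let $\tilde\theta$ minimize $|\hat R|$ over $[-B,B]\ni\theta_0$. Since $v|\tilde\theta-\theta_0|=|R(\tilde\theta)-R(\theta_0)|$, the triangle inequality gives

$$
|\tilde\theta-\theta_0|\le\frac2v\Big(|R(\theta_0)|+\sup_{|\theta|\le B}|\hat R(\theta)-R(\theta)|\Big). \tag{8}
$$

### A.3 Reduction to one latent observation

A *design* consists of a latent variable $Z$, functions $A,D,H$ of $Z$, and a variable $U$ with $\mathbb E[U\mid Z]=0$. Put

$$
W=D+AU,\qquad M=AU-H,\qquad \mu(W)=\mathbb E[M\mid W].
$$

The design is *admissible* if

$$
\begin{gathered}
\tfrac12\le A\le2,\qquad\|D\|_{2s}\le\tfrac12,\qquad \|U\|_2\ge\tfrac34,\qquad\|U\|_{2s}\le B/2,\\
\|D\|_s\le\epsilon_1/B,\qquad\|A-1\|_s\le\epsilon_3/B,\qquad\|d_{\rm W}(\mathcal L(U\mid Z),\nu)\|_s\le\epsilon_4/2 .
\end{gathered}
$$

**Lemma A.2 (Latent reduction).** Suppose that a design is admissible and that

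$$
0<\tau\le1/(4B),\qquad\tau\|H\|_{2s}\le\epsilon_2/B,\qquad\tau\sqrt n\,\|\mu(W)\|_2\le1 .
$$

Then $\mathfrak M_{n,1-\gamma}(\mathcal P_{s,\epsilon}(\hat h;\nu))\ge c_\gamma\tau$. The same bound holds for $\mathcal G_\epsilon(\hat h)$ if admissibility is replaced by $A=1$, $U\mid Z\sim N(0,1)$, $|D|\le\epsilon_1/B$ and $\tau|H|\le\epsilon_2/B$.

*Proof.* **The outcome.** Fix $\lambda\in[0,1]$. Draw $M'$ from the law of $M$ given $W$, conditionally independently of $(Z,U)$. Independently draw $I\sim\mathrm{Bernoulli}(\lambda)$ and $G\sim N(0,1/16)$, and set

$$
V=\tau IM+\tau(1-I)(M'-\mu(W))+G .
$$

Then $\mathbb E[V\mid Z,U]=\lambda\tau M$. Since $\tau\|M\|_4\le1/2$, we have $\|V-\lambda\tau M\|_4\le3/2+\|G\|_4<2$. Moreover,

$$
(W,V)\overset{d}=\big(W,\ \tau(M-\mu(W))+\tau I\mu(W)+G\big).
$$

By data processing, the Kullback–Leibler divergence of this law from its version at $\lambda=0$ is at most $8\lambda\tau^2\|\mu(W)\|_2^2\le8\lambda/n$. By Pinsker's inequality, their $n$-fold products are within $2\sqrt\lambda$ in total variation.

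**The covariates.** We use the standard device of independent perturbations on small cells (see Robins et al., 2009; Balakrishnan et al., 2023). Split $[0,1]^K$ into $N$ cells of equal volume and attach an independent copy of $Z$ to each. Given these copies, define a law $P_\lambda$ as follows. Draw $X$ uniformly, draw $(U,V)$ from its conditional law given the value of $Z$ on the cell of $X$, and put

$$
T=\hat g(X)+\hat\sigma(X)W,\qquad Y=\hat q(X)+\hat\sigma(X)V.
$$

For $\mathcal G_\epsilon$, use $\hat\sigma\equiv1$. Then (1) holds with

$$
\theta_0=\lambda\tau,\qquad g_0=\hat g+\hat\sigma D,\qquad\sigma_0=\hat\sigma A,\qquad q_0=\hat q-\lambda\tau\hat\sigma H .
$$

The pointwise constraints of the class hold. Because $\hat\sigma\le B/2$, each norm constraint follows from a bound on the average over cells of an integrable function of $Z$. The expectation of that function meets the bound strictly, or the function vanishes when the corresponding $\epsilon_j$ is zero. By the law of large numbers, $P_\lambda$ lies in the class with probability tending to one as $N\to\infty$.

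**Testing.** Let $Q_\lambda$ be the average of $P_\lambda^{\otimes n}$ over the copies of $Z$. Given that $X_1,\dots,X_n$ lie in distinct cells, the pairs $(W_i,V_i)$ are i.i.d. copies of $(W,V)$ under $Q_\lambda$. Hence $\mathrm{TV}(Q_\lambda,Q_0)\le2\sqrt\lambda+n^2/N$.

Take $L=\lceil12/(1-\gamma)\rceil$ and $\lambda_j=j/L^3$ for $1\le j\le L$. For any estimator, the events $\mathcal E_j=\{|\hat\theta-\lambda_j\tau|<\tau/(2L^3)\}$ are disjoint. Some $j$ therefore has $Q_0(\mathcal E_j)\le1/L$, and so $Q_{\lambda_j}(\mathcal E_j)\le3/L+n^2/N$.

For large $N$ this is at most $(1-\gamma)/3$, and each $P_{\lambda_j}$ lies in the class with probability at least $1/2$. So some member of the class has $\theta_0=\lambda_j\tau$ and gives $\mathcal E_j$ probability less than $1-\gamma$. The claim follows with $c_\gamma=1/(2L^3)$. ∎

## B Proof of Theorem 3.1

We apply Lemma A.2 once for each term that is positive. Constants may depend on $\nu$, $s$ and $B$.

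**The term $n^{-1/2}$.** Take $Z$ constant, $A=1$, $D=H=0$, $U\sim\nu$ and $\tau=n^{-1/2}/(4B)$.

**The term $\epsilon_2\rho_\nu$.** Choose $\Lambda$ in the family of Lemma A.1 with $\min_\Lambda\epsilon^\alpha=\rho_\nu>0$. Let $Z=(Z_1,Z_2)$ have the density

$$
\pi(z)\propto\exp\{-(1-z_1^2)^{-1}-(1-z_2^2)^{-1}\}\qquad\text{on }(-1,1)^2.
$$

Each ratio $\partial^\alpha\pi/\pi$ grows at most polynomially in $(1-z_1^2)^{-1}$ and $(1-z_2^2)^{-1}$, so it has all moments under $\pi$. Put $x=\epsilon_1/B$, $y=\epsilon_3/B$, $D=xZ_1$ and $A=1+yZ_2$, and let $U\sim\nu$ be independent of $Z$. This design is admissible.

For $J\in C_c^\infty$, the function $\bar J(z)=\int J(xz_1+(1+yz_2)u)\,d\nu(u)$ is smooth on $[-1,1]^2$. Applying (3) to $u\mapsto J(D+Au)$ gives

$$
\mathbb E[AUJ(W)\mid Z]=\sum_{\alpha\in\Lambda}c_\alpha A^{1+|\alpha|}\,\mathbb E[U^bJ^{(|\alpha|)}(W)\mid Z]=\sum_{\alpha\in\Lambda}\frac{c_\alpha A^{1+|\alpha|}}{x^ay^b}\,\partial^\alpha\bar J(Z).
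$$

Integrate against $\pi$ and then by parts, noting that all boundary terms vanish. This gives $\mathbb E[AUJ(W)]=\mathbb E[HJ(W)]$ for

$$
H(z)=\frac1{\pi(z)}\sum_{\alpha\in\Lambda}\frac{(-1)^{|\alpha|}c_\alpha}{x^ay^b}\,\partial^\alpha\big[(1+yz_2)^{1+|\alpha|}\pi(z)\big].
$$

As $J$ is arbitrary, $\mu=0$. Also $\|H\|_{2s}\le C/\rho_\nu$, with one constant for the whole finite family. We may therefore take $\tau=c\epsilon_2\rho_\nu$.

**The term $\epsilon_2\min\{\epsilon_1,\epsilon_4\}$.** Let $\zeta=c_0\min\{\epsilon_1,\epsilon_4\}$ for a small constant $c_0$, and draw $W\sim\nu$. If $|W|\le1/\zeta$, set $Z=\pm1/\zeta$ with probabilities $(1\pm\zeta W)/2$. Otherwise set $Z=W$. Thus $\mathbb E[Z\mid W]=W$. Take

$$
A=1,\qquad D=\mathbb E[W\mid Z],\qquad U=W-D,\qquad H=Z-D .
$$

Then $M=W-Z$, so $\mu=0$.

Given $Z=\pm1/\zeta$, the density of $W$ with respect to $\nu$ is proportional to $w_\pm(u)=(1\pm\zeta u)\mathbf 1\{|u|\le1/\zeta\}$. Since $|w_\pm(u)-1|\le\zeta|u|$, this density differs from one by at most $C\zeta(1+|u|)$. The inequality $d_{\rm W}(\nu',\nu)\le\int|u|\,d|\nu'-\nu|$ then shows that $|D|$ and $d_{\rm W}(\mathcal L(U\mid Z),\nu)$ are at most $C\zeta$ on these two events.

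On the remaining event, $|D|=|W|\le\zeta W^2$ and $U=0$, so the distance is at most $B\le B\zeta|W|$. Both quantities therefore have $L^s$ norm at most $C\zeta$. In addition,

$$
\|D\|_{2s}\le C\zeta+\|W\mathbf 1\{|W|>1/\zeta\}\|_{2s}\le1/4
$$

for small $c_0$. The design is then admissible and $\|H\|_{2s}\le C/\zeta$, so we may take $\tau=c\epsilon_2\zeta$. ∎

## C Proof of Proposition 3.1

**Part 1.** If $\nu=N(0,v)$, then $\Phi'=vz\Phi$, so $\{(1,0)\}$ is a Stein set. In any identity (7), comparing coefficients of $z$ gives $c_{10}=v$. So every Stein set contains $(1,0)$.

**Part 2.** Here

$$
\frac{\Phi'(z)}{\Phi(z)}=\sum_j\frac{p_j\beta_j}{1-\beta_jz}-\sum_jp_j\beta_j=\frac{R(z)}{Q(z)},\qquad Q(z)=\prod_j(1-\beta_jz).
$$

The polynomials $R$ and $Q$ are coprime. Also $\deg R\le k$, with equality exactly when $\sum p_j\beta_j\ne0$. The function $\Phi^{(b)}/\Phi$ is rational, with a pole of order exactly $b$ at every $1/\beta_j$.

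Write (7) as $\Phi'=\sum_bz^bC_b(z)\Phi^{(b)}$ with $C_b=\sum_ac_{ab}z^a$, and let $\bar b$ be the largest index with $C_{\bar b}\ne0$.

- If $\bar b\ge2$, comparing poles shows that $Q$ divides $C_{\bar b}$. Hence $\min_\Lambda\epsilon^\alpha\le\epsilon_1^k\epsilon_3^2$.
- If $\bar b\le1$, the identity is $(1-zC_1)R=C_0Q$. Its solutions are $1-zC_1=NQ$ and $C_0=NR$, for polynomials $N$ with $N(0)=1$. Hence $\deg C_1\ge k-1$ and $\deg C_0\ge\deg R$, with equality for $N=1$.

It follows that $\rho_\nu=\min\{\epsilon_1^{k-1}\epsilon_3,\ \epsilon_1^{\deg R}\}$, which is the stated formula. Setting $\epsilon_1=\epsilon_3$ gives $k(\nu)=k$.

**Part 3.** Take $\Lambda=\{(0,0),(1,0),(0,1)\}$ in (7). Setting $z=0$ gives $c_{00}=0$, so $(1-c_{01}z)\Phi'=c_{10}z\Phi$. Dividing by $z$ and letting $z\to0$ shows that $c_{10}$ is the variance. The equation has a unique solution on $i\mathbb R$ with $\Phi(0)=1$. It is Gaussian if $c_{01}=0$. Otherwise it is the law in part 2 with $k=1$, $\beta_1=c_{01}$ and $p_1=c_{10}/c_{01}^2$. Parts 1 and 2 give the converse.

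**Part 4.** Suppose that (6) holds, and let $k$ be the largest index with $P_k\nu\ne0$. Since $\nu$ is not a point mass, $k\ge1$. We reach a contradiction in each case.

*Singular laws.* By (6), $(P_k\nu)^{(k)}$ is a sum of derivatives of order less than $k$ of locally finite measures. Integrating $k$ times shows that $P_k\nu$ is a locally integrable function. It is also singular, so it is zero.

*The logistic law.* Its density extends meromorphically with infinitely many poles, and (6) extends with it. At a pole where $P_k\ne0$, the term $j=k$ has a pole of higher order than every other term.

*Gaussian mixtures.* Distinct functions $e^{\mu_lz+v_lz^2/2}$ are linearly independent over the polynomials, as their growth for $z\to+\infty$ shows. So each component satisfies (7) with the same coefficients. Comparing the two lowest powers of $z$ gives $\mu_l=c_{00}$ and $v_l=c_{10}+c_{01}\mu_l$. All components thus coincide.

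*Rational logarithmic derivative.* The functions $R_i=p^{(i)}/p$ satisfy $R_{i+1}=R_i'+R_1R_i$. By induction they are rational and $O(|u|^{-i})$ at infinity. On the interval, (6) becomes

$$
u=\sum_j(-1)^j\sum_{i\le j}\binom ji P_j^{(j-i)}(u)R_i(u),
$$

which must then hold as an identity of rational functions. But $\deg P_j^{(j-i)}\le i$, so the right side is bounded at infinity. ∎

## D Proof of Theorem 3.2

Let $\mathrm{He}_j$ be the monic Hermite polynomials, and let $G\sim N(0,1)$ have density $\varphi$. We use the standard facts $\mathrm{He}_j'=j\mathrm{He}_{j-1}$, $\mathbb E\,\mathrm{He}_j(G+d)=d^j$ and $\mathrm{He}_j(w)=\mathbb E(w+iG)^j$. We also use $\mathbb E[GJ(G+d)]=\mathbb EJ'(G+d)$ for polynomials $J$.

### D.1 Lower bound

Let $k=k_n$, and let $Z$ have density $c_ke^{-8k|z|}$ on $[-1,1]$. For a polynomial $f$ of degree at most $k$, integration by parts gives

$$
\mathbb Ef'(Z)=8k\,\mathbb E[\operatorname{sgn}(Z)f(Z)]+c_ke^{-8k}(f(1)-f(-1)).
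$$

The Legendre polynomials satisfy $|L_j|\le1$ on $[-1,1]$ and $|L_j(\pm2)|\le4^j$. Expanding $f$ in the functions $L_j(2z)$ therefore gives

$$
|f(\pm1)|\le\sum_{j\le k}(2j+1)4^j\int_{-1/2}^{1/2}|f|\le16^k\,c_k^{-1}e^{4k}\,\mathbb E|f(Z)| .
$$

Since $2\cdot16^ke^{-4k}\le1$, we obtain $|\mathbb Ef'(Z)|\le9k\,\mathbb E|f(Z)|$. By the Hahn–Banach theorem in $L^1$, some function $|H_0|\le9k$ satisfies $\mathbb E[H_0(Z)f(Z)]=\mathbb Ef'(Z)$ for all such $f$.

Take $x=\epsilon_1/B$, $D=xZ$, $A=1$, $H=H_0(Z)/x$ and an independent $U\sim N(0,1)$. Then

$$
\mathbb E[M\,\mathrm{He}_j(W)]=x^{j-1}\,\mathbb E[jZ^{j-1}-H_0(Z)Z^j].
$$

This vanishes for $j\le k$ and is at most $10jx^{j-1}$ in absolute value for $j>k$.

By Jensen's inequality, the density of $W$ satisfies $p_W(w)=\varphi(w)\mathbb Ee^{wD-D^2/2}\ge\varphi(w)/2$. The function $\mu p_W/\varphi$ grows at most exponentially, so Parseval's identity applies and gives

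$$
\|\mu(W)\|_2^2\le2\int\Big(\frac{\mu p_W}{\varphi}\Big)^2\varphi\le200\sum_{j>k}\frac{j^2x^{2j-2}}{j!}\le400\sum_{l\ge k}\Big(\frac{e\epsilon_1^2}{8l}\Big)^l\le C\Big(\frac{\epsilon_1^2}k\Big)^k\le\frac C{n\epsilon_2^2}.
$$

Here we used $x\le\epsilon_1/4$, $j\le2^j$ and $l!\ge(l/e)^l$. Lemma A.2 now applies with $\tau=c\epsilon_1\epsilon_2/k_n$. The design $D=H=0$ gives the term $n^{-1/2}$.

### D.2 Upper bound

Put $D=g_0-\hat g$, $W=\eta+D$ and $V=Y-\hat q=\theta_0\eta+(q_0-\hat q)+\xi$. For $k\ge1$, let

$$
\lambda=\frac k{10\epsilon_1},\qquad J=\sum_{j\le k}\frac{\lambda^j\mathrm{He}_j}{j!},\qquad e_k(x)=\sum_{j\le k}\frac{x^j}{j!}.
$$

Then $\mathbb E[J(W)\mid X]=e_k(\lambda D)$ and $\mathbb E[\eta J(W)\mid X]=\mathbb E[J'(W)\mid X]=\lambda e_{k-1}(\lambda D)$. For $|x|\le k/10$ and $j\in\{k-1,k\}$, Taylor's theorem gives

$$
|e^{-x}e_j(x)-1|\le e^{2|x|}|x|^k/k!\le(e^{1.2}/10)^k\le1/2 .
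$$

Let $R(\theta)=\mathbb E[VJ(W)-\theta J'(W)]$ and $a=\mathbb Ee^{\lambda D}\ge e^{-k}$. We conclude that $\mathbb EJ'(W)\ge\lambda a/2$ and $|R(\theta_0)|\le3\epsilon_2a/2$.

Next, $\|\mathrm{He}_j(W)\|_4\le\||W|+|G|\|_{4j}^j\le(C\sqrt k)^j$ for $1\le j\le k$. Since $\sqrt k/\epsilon_1\ge1$,

$$
\|J(W)\|_4\le(\sqrt k/\epsilon_1)^k\sum_j(Ck)^j/j!\le(C_1\sqrt k/\epsilon_1)^k .
$$

The same calculation gives this bound for $\|J'(W)\|_4$, after enlarging $C_1$.

Let $\hat\theta$ minimize the sample version of $|R|$ over $[-B,B]$. By Chebyshev's inequality and (8), with probability at least $1-\gamma$,

$$
|\hat\theta-\theta_0|\le\frac{C\epsilon_1}k\Big[\epsilon_2+\Delta\,(C_2\sqrt k/\epsilon_1)^k\Big],
$$

where $C_2\ge1$ is an absolute constant. Choose $k=\lfloor(k_n-1)/2\rfloor$. If $k\ge C_2^2$, the minimality of $k_n$ gives

$$
(C_2\sqrt k/\epsilon_1)^k\le(k/\epsilon_1^2)^k\le\big((k_n-1)/\epsilon_1^2\big)^{(k_n-1)/2}<\sqrt n\,\epsilon_2 ,
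$$

so the error is at most $C\gamma^{-1/2}\epsilon_1\epsilon_2/k_n$. Otherwise $k_n$ is bounded by an absolute constant. We then use $\mathbb E_n[VW]$, which has bias at most $\epsilon_1\epsilon_2$ and variance at most $C/n$. ∎

## E Technical details in Section 4

Constants in this appendix depend only on $r$ and $B$, and $O(\cdot)$ refers to the norm $\|\cdot\|$. Define the following functions of $X$:

$$
D=\frac{g_0-\hat g}{\hat\sigma},\qquad A=\frac{\sigma_0}{\hat\sigma},\qquad S=A-1,\qquad F=\frac{f_0-\hat q+\theta_0\hat g}{\hat\sigma}.
$$

Then $W=D+AU$ and $V=\theta_0W+F+\xi/\hat\sigma$, so

$$
\chi(t)-\theta_0m(t)=\mathbb E[Fe^{itW}]. \tag{9}
$$

We have $B^{-2}\le A\le B^2$, $\|F\|_s\le C\epsilon_f$ and $\|D\|_{2s},\|W\|_{2s}\le C$. Write $D=\epsilon_1\bar D$ and $S=\epsilon_3\bar S$ with $\|\bar D\|_s,\|\bar S\|_s\le B$, taking a barred variable to be zero when its error level is zero.

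### E.1 Proof of Lemma 4.1

Put $\omega=\bar\epsilon^{\,r}+\epsilon_4$.

**Step 1: coupling.** The conditional quantile coupling yields $U_*\sim\nu$, independent of $X$, with $\mathbb E[|U-U_*|\mid X]=d_{\rm W}(\mathcal L(U\mid X),\nu)$. Put $W_*=D+AU_*$ and $N=1+|W|+|W_*|$. Let $\psi_\alpha^*$ be $\psi_\alpha$ with $W_*$ in place of $W$. Then $\|N\|_{2s}\le C$, $\mathbb E|W-W_*|\le C\epsilon_4$ and

$$
\mathbb E[Fe^{itW}]=\mathbb E[Fe^{itW_*}]+O(\epsilon_f\epsilon_4). \tag{10}
$$

We will use the elementary bound

$$
|w^be^{itw}-v^be^{itv}|\le(b+|t|)(1+|w|+|v|)^b|w-v| . \tag{11}
$$

Since $(\epsilon_3N)^b\le1+(\epsilon_3N)^r$ and $|W-W_*|\le N$, it implies

$$
\epsilon^\alpha\|\psi_\alpha-\psi_\alpha^*\|\le C\big(\mathbb E|W-W_*|+\epsilon_3^r\,\mathbb EN^{r+1}\big)\le C\omega . \tag{12}
$$

**Step 2: a triangular change of basis.** We have $W_*=U_*+(D+SU_*)$, and $\|D+SU_*\|_s\le C\bar\epsilon$ by independence. In $\psi_\alpha^*$, replace $e^{it(D+SU_*)}$ by its Taylor polynomial of degree $r-|\alpha|-1$. By Hölder's inequality, the error is at most

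$$
|t|^r\,\mathbb E\big[|W_*|^b|D+SU_*|^{r-|\alpha|}\big]\le C|t|^r\bar\epsilon^{\,r-|\alpha|}.
$$

Now expand $(D+AU_*)^b$ and the powers of $D+SU_*$ binomially. Using the independence of $U_*$ and $X$, together with (12), we get

$$
\epsilon^\alpha\psi_\alpha=\sum_{j=0}^b\ \sum_{a'+b'<r-|\alpha|}\binom bj\frac{\epsilon_3^j\,\mathbb E[A^{b-j}\bar D^{j+a'}\bar S^{b'}]}{a'!\,b'!}\ \epsilon^{\tilde\alpha}\psi^\nu_{\tilde\alpha}+O(\omega),
$$

where $\tilde\alpha=(a+j+a',\,b-j+b')\in I_r$. In vector form,

$$
(\epsilon^\alpha\psi_\alpha)_{\alpha\in I_r}=\Omega\,(\epsilon^\alpha\psi^\nu_\alpha)_{\alpha\in I_r}+O(\omega) \tag{13}
$$

for a real matrix $\Omega$. Its entries are bounded by Hölder's inequality, because $j+a'+b'<r$.

Order the indices first by $|\alpha|$ and then by $a$. Unless $j=a'=b'=0$, the index $\tilde\alpha$ comes strictly after $\alpha$. So $\Omega$ is triangular with diagonal entries $\mathbb EA^b\ge B^{-2r}$, and the entries of $\Omega^{-1}$ are bounded as well.

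**Step 3: conclusions.** A Taylor expansion, with Hölder's inequality for $r+1\le s$ factors, gives

$$
\mathbb E[Fe^{itW_*}]=\sum_{\alpha\in I_r}v_\alpha\,\epsilon^\alpha\psi_\alpha^\nu+O(\epsilon_f\bar\epsilon^{\,r}),\qquad v_\alpha=\frac{\mathbb E[F\bar D^a\bar S^b]}{a!\,b!},\qquad|v_\alpha|\le C\epsilon_f .
$$

With (9), (10) and (13), this proves part 1 for $\beta^*_\alpha=(v^\top\Omega^{-1})_\alpha\,\epsilon^\alpha$.

Part 2 follows from (13), since $\|\epsilon^\alpha\psi^\nu_\alpha\|\le C\epsilon_\Lambda$ for $\alpha\in I_r\setminus\Lambda$.

For part 3, apply (11) to the pairs $(W,W_*)$ and $(W_*,U_*)$. For $b\le r-1$, the Cauchy–Schwarz inequality gives

$$
\mathbb E[N^b|W-W_*|]\le\big(\mathbb EN^{2b+1}\cdot\mathbb E|W-W_*|\big)^{1/2}\le C\sqrt{\epsilon_4},
$$

and also $\mathbb E[(1+|W_*|+|U_*|)^b|W_*-U_*|]\le C\bar\epsilon$. ∎

### E.2 Proof of Theorem 4.1

The variables $V$, $VW$, $W^2$ and $W^b$ for $b<r$ have bounded second moments. For $VW$ this uses $\|FW\|_2\le\|F\|_3\|W\|_6$ and $\|\xi\|_4\le B$. Apply Markov's inequality to the sum of the squared sampling errors. With probability at least $1-\gamma$, each of $\hat\chi$, $\hat m$, $\hat\psi_\alpha$, $\mathbb E_n[VW]$ and $\mathbb E_n[W^2]$ is then within $C\Delta$ of its mean. We work on this event.

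**The DML step.** We have $\mathbb EW^2\ge\mathbb E[A^2U^2]\ge B^{-4}/4$ and $|\mathbb E[(V-\theta_0W)W]|=|\mathbb E[FD]|\le C\epsilon_f\epsilon_1$. By (8), $|\theta_D-\theta_0|\le C(\Delta+\epsilon_f\epsilon_1)$. Fix $C_0$ larger than this constant and the constant of Lemma 4.1. Then $\theta_0$ is within $C\Delta$ of the interval in step 3. Since projection onto an interval is 1-Lipschitz,

$$
|\hat\theta-\theta_0|\le C\Delta+\min\{C\epsilon_f\epsilon_1,\ |\theta_F-\theta_0|\}. \tag{14}
$$

**The Fourier step.** By Lemma 4.1(1), the pair $(\theta_0,\beta^*)$ is feasible and has objective value at most $C(\Delta+\epsilon_f\omega)$. The minimizer does at least as well. Subtract the two residuals and replace sample functions by their means. As all coefficients are bounded, this gives

$$
\Big\|(\theta_F-\theta_0)m+\sum_{\alpha\in I_r}(\hat\beta_\alpha-\beta_\alpha^*)\psi_\alpha\Big\|\le C(\Delta+\epsilon_f\omega).
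$$

Fix $\Lambda\subseteq I_r$ with $\delta=\delta_\Lambda(\nu)>0$, and note that $\delta\le\|m^\nu\|\le B$. Project onto $E_\Lambda^\perp$ and use $|\hat\beta_\alpha-\beta_\alpha^*|\le2C_0\epsilon_f\epsilon^\alpha$. Parts 2 and 3 of the lemma yield

$$
\big[\delta-C_1(\bar\epsilon+\sqrt{\epsilon_4})\big]\,|\theta_F-\theta_0|\le C\big[\Delta+\epsilon_f(\epsilon_\Lambda+\epsilon_4)\big].
$$

If the bracket on the left is at least $\delta/2$, this inequality and (14) give (4). Otherwise $\bar\epsilon\ge\delta/(4C_1)$ or $\epsilon_4\ge\delta^2/(4C_1)^2$. In either case,

$$
\epsilon_1\le C\delta^{-r}\big(\bar\epsilon^{\,r}+\min\{\epsilon_1,\epsilon_4\}\big),
$$

and (14) alone gives (4).

**The choice of $\Lambda$.** Take $\Lambda=\{\alpha\in I_r:\epsilon^\alpha>\rho_\nu\}$. By the definition of $\rho_\nu$, this is not a Stein set. So $\delta_\Lambda(\nu)$ is at least the minimum of $\delta_{\Lambda'}(\nu)$ over the finitely many non-Stein sets $\Lambda'\subseteq I_r$. That minimum is positive and depends only on $\nu$ and $r$. Since $\epsilon_\Lambda\le\max\{\rho_\nu,\bar\epsilon^{\,r}\}$, we obtain (5). ∎

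### E.3 Proof of Theorem 4.2

Work on the same event. By Lemma 4.1(1), the residual at $(\theta_0,(\beta^*_\alpha)_{\alpha\in\Lambda})$ has norm at most $C[\Delta+\epsilon_f(\epsilon_\Lambda+\epsilon_4)]$. The least squares residual is no larger. By Lemma 4.1(3) and the hypothesis, the map $c\mapsto c_0\hat m+\sum_\Lambda c_\alpha\hat\psi_\alpha$ has smallest singular value at least $\lambda_\Lambda(\nu)/2$. Subtracting the two residuals proves the error bound.

For the last claim, the moment bound makes the set of shapes with $|\kappa_{r+1}|\ge\delta$ weakly compact. By uniform integrability, $\lambda_\Lambda$ is continuous on this set, so it suffices to show that it does not vanish. Suppose that $m^\nu$ and the functions $(it)^a\Phi(it)$, $a<r$, satisfy a nontrivial linear relation. The relation must involve $m^\nu$, because $\Phi(0)=1$. Then $\log\Phi(it)$ is a polynomial of degree at most $r$ near zero, which contradicts $\kappa_{r+1}\ne0$. ∎
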